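\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\CalN}{\mathcal{N}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\CalC}{\mathcal{C}}
\newcommand{\CalS}{\mathcal{S}}
\newcommand{\CalX}{\mathcal{X}}
\newcommand{\CalI}{\mathcal{I}}
\newcommand{\HZ}{\mathcal{H}_Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}
\title{\huge Bilinear codes for computing arbitrary functions of sources over a CQ-MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
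\maketitle

\begin{abstract}
We study the lossless computation of a function $f$ of two distributed sources over a classical-quantum multiple access channel (CQ-MAC). The sufficient conditions of Sohail, Atif, Pradhan and Padakandla embed $f$ in a finite-field sum, whose entropy can be much larger than that of $f$. We replace sums by bilinear forms, in both the source and the channel, and protect the products with algebraic geometry codes. This yields single-letter conditions that contain the earlier ones for every channel that depends on both inputs. For an explicit family of functions and noisy qubit channels with input alphabet $\CalX$, the computation rate exceeds that of every scheme based on decoding a sum in a group, multi-letter schemes included, by a factor of order $\log|\CalX|$. We also prove a converse that is tight in the limit of large input alphabets. For any sequence of CQ-MACs with a fixed output dimension, we determine the largest constant $c$ such that every function of entropy below $c$ is eventually reconstructible. For inner-product channels, and almost surely for random channels, this constant is the cut-set bound.
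\end{abstract}

\section{Introduction}
Two senders observe the components of an independent and identically distributed (IID) source $(S_1,S_2)\sim\WW$. They share a classical-quantum multiple access channel (CQ-MAC), which delivers the state $\rho_{x_1x_2}$ when its inputs are $x_1$ and $x_2$. The receiver must reproduce $F=f(S_1,S_2)$ for every source letter, with vanishing block error probability. We ask how many values of $f$ can be computed per channel use.

The receiver could decode both sources, using Winter's theorem \cite{winter}. When $f$ is a sum, linear codes allow it to decode less. This idea of K\"orner and Marton \cite{km} was carried to classical channels in \cite{ng,pp} and to CQ-MACs in \cite{hv,app}. Sohail, Atif, Pradhan and Padakandla \cite{sohail} combined the two methods by means of the Ahlswede--Han source code \cite{ah} and Sen's simultaneous decoder \cite{sen}. To our knowledge, their Theorem~2 is the most general sufficient condition available for CQ-MACs. In the classical setting, further tools include the decoding of several linear combinations \cite{lim}, hybrid coding \cite{mlk}, and nonlinear preprocessing for dot products \cite{malak}. See also \cite{tw} for recent work on the Ahlswede--Han code.

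In all these schemes, the information protected against noise is a sum, in some group, of quantities known to the individual senders. This is costly when $f$ is not itself a sum. If $\WW$ has full support and the table of $f$ has distinct rows, then any sum that determines $f$ carries at least $H(S_1|S_2)$ bits per letter, however small $H(F)$ is. Multi-letter extensions do not remove this cost (Proposition~\ref{prop:group}).

Our approach is to let the receiver decode a sequence of the form
\[
T=V_1+V_2+\ip{A_1}{A_2},
\]
where sender $j$ controls $V_j\in\FF_q$ and $A_j\in\FF_q^d$. Every function can be written in this form with no increase in entropy. The difficulty is that a linear code cannot be applied to products that neither sender knows. We therefore encode the factors as functions on an algebraic curve, so that their products fall in a known code. That code also carries unwanted cross terms. We align them in a small subspace, and we randomize the code so that it both compresses the source and corrects the noise. The results are as follows.
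\begin{enumerate}
\item Theorems~\ref{thm:channel} and \ref{thm:main} give new single-letter conditions. The case $d=0$ contains the two theorems of \cite{sohail}. For Theorem~\ref{thm:main} we assume that the channel depends on both inputs.
\item The gain is unbounded. On noisy inner-product channels with qubit outputs, it is of order $\log|\CalX_1|$ over every code that decodes a group sum (Example~\ref{ex:ip}). There is a strict gain even for the OR of two bits.
\item Theorem~\ref{thm:limit} gives a converse for arbitrary codes. Along any sequence of CQ-MACs with a fixed output dimension, our scheme attains the best sufficient condition of the form $H(F)<c$.
\end{enumerate}
Our examples have large input alphabets, which a large gain requires (Proposition~\ref{prop:group}(b)). We do not determine the optimal rate for a general fixed channel, and we claim no gain when $f$ is a sum.

Several ingredients come from other problems. Multiplication by interpolation on curves is due to Chudnovsky and Chudnovsky \cite{cc}, and was used for secure computation by Chen and Cramer \cite{chencramer}. Our alignment of cross terms adapts the cross subspace alignment codes of Jia and Jafar \cite{jj}, which extend Lagrange coded computing \cite{lcc}. Related constructions on curves appear in \cite{mkh,ms}. We mask the factors as in Beaver's circuit randomization \cite{beaver}. What is new here is their use in a coding theorem for general sources and CQ-MACs, together with the converse. Karamchandani, Niesen and Diggavi \cite{knd} showed that decoding both sources is essentially optimal for most pairs of functions and deterministic channels. In their regime the domain of $f$ grows and the input alphabets are at most polynomially larger. Theorem~\ref{thm:limit} takes the limits in the opposite order.

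\section{Preliminaries and Notation}
\noindent\textbf{Notation:} Logarithms are to base two, and $[n]=\{1,\dots,n\}$. All alphabets and dimensions are finite. The field with $q$ elements is $\FF_q$, where $q$ is a prime power, and $\ip{a}{a'}=\sum_i a_ia_i'$ for $a,a'\in\FF_q^d$. For two sequences of $n$ vectors, the inner product is taken letter by letter and lies in $\FF_q^n$. It is zero if $d=0$.

A CQ-MAC $\CalN$ is a family of density operators $(\rho_{x_1x_2}:x_j\in\CalX_j)$ on a space $\HZ$ of dimension $|\HZ|$. We call it \emph{nondegenerate} if $\rho_{x_1x_2}$ depends on each of its two indices. Each sender can then communicate at a positive rate while the other repeats a suitable letter. We put $C(\CalN)=\max_{p_{X_1X_2}}I(X_1X_2;Z)$.

\begin{definition}
A $(k,n)$ code consists of encoders $e_j:\CalS_j^k\to\CalX_j^n$, $j\in[2]$, and a POVM on $\HZ^{\otimes n}$ whose outcome is an estimate of $F^k=(f(S_{1t},S_{2t}))_{t\in[k]}$. The \emph{computation rate} $\kappa^*=\kappa^*(f,\WW,\CalN)$ is the supremum of all $\kappa$ for which there are $(\lfloor\kappa n\rfloor,n)$ codes with block error probability tending to zero.
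\end{definition}

Reconstructibility in the sense of \cite{sohail} is the case $k=n$. It holds if $\kappa^*>1$ and fails if $\kappa^*<1$. The Holevo bound and Fano's inequality give the cut-set bound
\begin{equation}\label{eq:cut}
\kappa^*H(F)\le C(\CalN).
\end{equation}
We next record a limitation of the existing techniques.

\begin{definition}\label{def:group}
A sequence of codes is of \emph{group type} if there are a constant $b\ge0$, groups $\Gamma_n$, and maps $\psi_j:\CalS_j^k\to\Gamma_n$ such that $\Psi=\psi_1(S_1^k)\psi_2(S_2^k)$ has two properties.
\begin{enumerate}
\item[(i)] Some measurement of $Z^n$ returns $\Psi$ with vanishing error probability.
\item[(ii)] For each $t\in[k]$, some measurement of at most $b$ channel outputs, selected as a function of $(t,\Psi)$, returns $F_t$. Its error probability, averaged over $t$, vanishes.
\end{enumerate}
\end{definition}

The encoders and the maps $\psi_j$ are arbitrary. Taking product groups, we see that $b=0$ covers every scheme that computes $f$ from decoded messages and decoded linear combinations. This includes \cite{winter,pp,hv,app,sohail,lim} and all their multi-letter extensions. The case $b\ge1$ adds uncoded transmission and hybrid coding.

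\begin{prop}\label{prop:group}
Suppose that $\WW$ has full support and that the functions $f(s_1,\cdot)$, $s_1\in\CalS_1$, are distinct.
\begin{enumerate}
\item[(a)] Codes of group type with $b=0$ and rate $\kappa$ satisfy $\kappa H(S_1|S_2)\le C(\CalN)$. If every $\rho_{x_1x_2}$ has full rank, the same holds for every $b$.
\item[(b)] For unrestricted codes, $\kappa^*H(S_1|S_2)\le\log|\CalX_1|$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:group}.
\end{proof}

\section{Main Results}
We first state a channel coding theorem, and then apply it to functions of sources.

\subsection{Decoding a bilinear form and two messages over a CQ-MAC}
\begin{definition}\label{def:instance}
Fix $q$ and $d\ge0$. An \emph{instance} of length $n$ is a collection of jointly distributed random objects. Sender $j$ holds $y_j\in\FF_q^n$, $a_j\in(\FF_q^d)^n$ and a message $M_j$. The receiver holds a list $\CalL\subseteq\FF_q^n$ and wants $(y,M_1,M_2)$, where
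\[
y=y_1+y_2+\ip{a_1}{a_2}.
\]
The instance has \emph{rates} $(R_0,R_1,R_2)$ if $M_j\in[\lfloor2^{nR_j}\rfloor]$ and
\begin{equation}\label{eq:spread}
\PP(y+z\in\CalL)\le(2^{nR_0}-1)\,q^{-n}\qquad\text{for every } z\in\FF_q^n\setminus\{0\}.
\end{equation}
\end{definition}
Condition \eqref{eq:spread} says that the wrong entries of the list are spread like the words of a random code of rate $R_0$.

\begin{definition}
Consider a PMF
\[
p=p_Q\prod_{j\in[2]}p_{U_j|Q}\;p_{A_j}\;p_{V_jX_j|U_jA_jQ},
\]
where $A_j$ is uniform on $\FF_q^d$ and $V_j\in\FF_q$. Let $Z$ be the channel output, and put
\[
U_0=T=V_1+V_2+\ip{A_1}{A_2},\qquad \beta_0=\min_{j\in[2]}H(V_j|U_jA_jQ),\qquad \beta_j=H(U_j|Q)\quad(j\in[2]).
\]
Let $\mathscr{R}(p)$ be the set of nonnegative triples $(R_0,R_1,R_2)$ such that
\begin{equation}\label{eq:region}
\sum_{i\in\CalI}R_i\le\phi(\CalI):=\sum_{i\in\CalI}\beta_i-H(U_{\CalI}|U_{\CalI^c}ZQ)
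\qquad\text{for all }\CalI\subseteq\{0,1,2\}.
\end{equation}
Let $\mathscr{R}_c(\CalN,q,d)$ be the closure of $\bigcup_p\mathscr{R}(p)$.
\end{definition}

\begin{theorem}\label{thm:channel}
Let $R\in\mathscr{R}_c(\CalN,q,d)$ and $0<\theta<1$. There are random codes of length $n$, independent of the instance, and numbers $\epsilon_n\to0$ with the following property. For every instance with rates $\theta R$, the receiver recovers $(y,M_1,M_2)$ with error probability at most $\PP(y\notin\CalL)+\epsilon_n$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:channel}.
\end{proof}

\begin{remark}\label{rem:old}
The variable $Q$ makes $\mathscr{R}_c$ convex. Take $d=0$, $Q$ constant, and $V_j$ independent of $U_j$. Then $\beta_0=H(T)-\max_jI(V_j;T)$, and \eqref{eq:region} becomes the seven inequalities of \cite[Theorem~1]{sohail}. To recover that theorem, let $y_1,y_2$ be the encodings of two messages by a common uniformly random generator matrix, and let $\CalL$ be the resulting code. For such a PMF, the choice of $V_j^n$ in our encoder does not involve $M_j$, so the four encoders can be kept separate.
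\end{remark}

\subsection{Decoding an arbitrary function over a CQ-MAC}
\begin{definition}\label{def:embed}
An \emph{embedding of rank} $r\ge0$ of $f$ in $\FF_q$ consists of a PMF $\WW\,p_Q\,p_{W_1|S_1Q}\,p_{W_2|S_2Q}$, functions $h_j\in\FF_q$ and $\alpha_j\in\FF_q^r$ of $(S_j,W_j,Q)$, and a function $g$, such that with probability one
\[
F=g(S,W_1,W_2,Q),\qquad\text{where } S=h_1+h_2+\ip{\alpha_1}{\alpha_2}.
\]
Let $\mathscr{R}_s(f,\WW,q,r)$ be the closure of the set of triples that satisfy, for some such embedding,
\begin{gather*}
R_0\ge H(S|W_1W_2Q),\qquad R_1\ge I(S_1;W_1|W_2Q),\qquad R_2\ge I(S_2;W_2|W_1Q),\\
R_1+R_2\ge I(S_1S_2;W_1W_2|Q).
\end{gather*}
\end{definition}

\begin{remark}\label{rem:rank}
This region is also convex, and the embeddings used in \cite{sohail} have rank zero. If $q$ is at least the size of the range of $f$, we may regard $f$ as $\FF_q$-valued. Then $S=F$ is possible with $r=\min_j|\CalS_j|$ and constant $W_1,W_2,Q$. For instance, let $\alpha_1$ be the indicator vector of $S_1$, and let $\alpha_2=(f(s,S_2))_{s\in\CalS_1}$.
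\end{remark}

For $0\le r\le d$, define
\begin{equation}\label{eq:delta}
\varepsilon_q=\frac{5\log q}{\sqrt q-1},\qquad
\Delta(\kappa)=
\begin{cases}
0,& r=0,\\[2pt]
\dfrac{\kappa\log q}{\lfloor d/r\rfloor}+(1+\kappa)\,\varepsilon_q,& r\ge1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\CalN$ be nondegenerate, let $0\le r\le d$, and let $q$ be a prime power, which must be a square if $r\ge1$. Let $\kappa>0$. If some $(R_0,R_1,R_2)\in\mathscr{R}_s(f,\WW,q,r)$ satisfies
\[
\big(\kappa R_0+\Delta(\kappa),\ \kappa R_1,\ \kappa R_2\big)\in\mathscr{R}_c(\CalN,q,d),
\]
then $\kappa^*(f,\WW,\CalN)\ge\kappa$. In particular, $f$ is reconstructible if this holds for some $\kappa>1$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

The hypothesis of \cite[Theorem~2]{sohail} is printed as an inclusion of regions. As in the proof and the example of that paper, we read it as saying that the source and channel regions overlap. With the usual slack at the boundary, it is contained in the case $r=d=0$ above. A choice with $r\ge1$ gives a bound in terms of the entropy of the function itself.

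\begin{definition}
Let $(V_1,A_1)$ and $(V_2,A_2)$ be independent and uniform on $\FF_q\times\FF_q^d$. Define
\[
J_{q,d}(\CalN)=\max I\big(V_1+V_2+\ip{A_1}{A_2};Z\big),
\]
where the maximum is over all choices of $X_j$ as a function of $(V_j,A_j)$, $j\in[2]$.
\end{definition}

\begin{corollary}\label{cor:entropy}
Let $q$ be a square prime power and $1\le r\le d$. Suppose that, after relabeling its range, $f(s_1,s_2)=h_1(s_1)+h_2(s_2)+\ip{\alpha_1(s_1)}{\alpha_2(s_2)}$ over $\FF_q$, with $\alpha_j\in\FF_q^r$. Then, for every $\WW$ and $\CalN$,
\begin{equation}\label{eq:cor}
\kappa^*(f,\WW,\CalN)\ \ge\ \frac{J_{q,d}(\CalN)-\varepsilon_q}{H(F)+\varepsilon_q+(\log q)/\lfloor d/r\rfloor}.
\end{equation}
\end{corollary}
\begin{proof}
We may assume $J_{q,d}(\CalN)>\varepsilon_q$. The channel is then nondegenerate, because $T$ is independent of each single input. Take $Q,W_j,U_j$ constant. Then $(H(F),0,0)\in\mathscr{R}_s$. Since $\beta_0=\log q=H(T)$, we also have $(J_{q,d}(\CalN),0,0)\in\mathscr{R}_c$. Now apply Theorem~\ref{thm:main}.
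\end{proof}

\subsection{Optimality for large input alphabets}
\begin{theorem}\label{thm:limit}
Let $\CalN_1,\CalN_2,\dots$ be any CQ-MACs with a common output space. Then the limit
\[
J_\infty=\lim_{e\to\infty}\ \inf_{d}\ \liminf_{i\to\infty}J_{4^e,d}(\CalN_i)
\]
exists, and
\begin{equation}\label{eq:limit}
\inf_{(f,\WW):\,H(F)>0}\ \liminf_{i\to\infty}\ \kappa^*(f,\WW,\CalN_i)\,H(F)=J_\infty .
\end{equation}
The infimum is unchanged if the sources must be independent and $F$ must have a prescribed PMF of positive entropy.
\end{theorem}
\begin{proof}
See Section~\ref{sec:limit}.
\end{proof}

Thus every function with $H(F)<J_\infty$ is reconstructible over $\CalN_i$ for all large $i$. For each $h>J_\infty$, some function with $H(F)=h$ is not reconstructible over infinitely many $\CalN_i$, whatever code is used.

\subsection{Examples}
\begin{example}[Inner-product channels]\label{ex:ip}
Let $\CalN_D$ have inputs $x_j=(v_j,a_j)\in\FF_2\times\FF_2^D$ and output $\sigma_{v_1+v_2+\ip{a_1}{a_2}}$. We use the noncommuting full-rank states of \cite[Example~1]{sohail},
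\[
\sigma_0=\begin{pmatrix}0.9545&0.0455i\\-0.0455i&0.0455\end{pmatrix},\qquad
\sigma_1=\begin{pmatrix}0.0455&0.0455i\\-0.0455i&0.9545\end{pmatrix}.
\]
A unitary exchanges these states, so the uniform prior is optimal and $C=C(\CalN_D)=0.7371\ldots$.

Let $q=2^e$ with $e$ even, and let $d=\lfloor D/e\rfloor$. Write the entries of $A_1$ in a basis of $\FF_q$ over $\FF_2$, and those of $A_2$ in the trace-dual basis. Let $a_j$ be the resulting bits, padded with zeros, and let $v_j=\mathrm{tr}(V_j)$, where $\mathrm{tr}$ is the field trace. The output is then $\sigma_{\mathrm{tr}(T)}$. Hence $J_{q,d}(\CalN_D)=C$. We draw three conclusions.

\emph{(a) The OR function.} Let $S_1,S_2$ be independent bits with $\PP(S_j=0)=1/4$, and let $F=S_1\vee S_2=S_1+S_2+S_1S_2$. Here $r=1$, $H(F)<0.3373$ and $H(S_1|S_2)>0.8112$. By Proposition~\ref{prop:group}, codes of group type have rate below $0.91$ for every $D$. In particular, the condition of \cite{sohail} fails for every prime. For $D=2000$ and $q=2^{20}$ we have $d=100$ and $\varepsilon_q<0.0978$, so
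\[
\kappa^*\ge\frac{0.737-0.0978}{0.3373+0.0978+0.2}>1 .
\]
The function is therefore reconstructible.

\emph{(b) Every function.} Fix $f$ and $\WW$ with $H(F)>0$, and take $e=2\lceil\log D\rceil$. Remark~\ref{rem:rank}, \eqref{eq:cor} and \eqref{eq:cut} give
\[
\frac{C}{H(F)}-O\Big(\frac{\log^2D}{D}\Big)\le\kappa^*(f,\WW,\CalN_D)\le\frac{C}{H(F)} .
\]

\emph{(c) An unbounded gain.} Let $S_1,S_2$ be independent and uniform on $\FF_2^r$, let $F=\ip{S_1}{S_2}$, and let $D=2000r$. With $q=2^{20}$ and $H(F)\le1$, inequality \eqref{eq:cor} gives $\kappa^*>0.49$ for every $r$. Codes of group type have rate at most $C/r$. The ratio exceeds $0.66r$, which is of order $\log|\CalX_1|$. By Proposition~\ref{prop:group}(b), no code exceeds the bound $C/H(S_1|S_2)$ by a factor of larger order.
\end{example}

\begin{example}[Random channels]
Draw states $\rho_{x_1x_2}$, $x_1,x_2\ge1$, independently from a measure whose support is the set of all states on $\HZ$. Let $\CalN_i$ be the channel with inputs restricted to $[i]$. The disjoint diagonal blocks of this array are independent. Almost surely, therefore, every finite array of states occurs as a subarray to any desired accuracy. Apply this to the array whose entry at $((v_1,a_1),(v_2,a_2))$ is the basis state with index $\psi(v_1+v_2+\ip{a_1}{a_2})$, where $\psi:\FF_q\to[|\HZ|]$ is as balanced as possible. It follows that $J_\infty=\log|\HZ|$. By Theorem~\ref{thm:limit} and \eqref{eq:cut}, almost surely
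\[
\lim_{i\to\infty}\kappa^*(f,\WW,\CalN_i)=\frac{\log|\HZ|}{H(F)}
\]
for all $f$ and $\WW$ with $H(F)>0$ simultaneously. Under the hypotheses of Proposition~\ref{prop:group}, the scheme of \cite{sohail} cannot exceed $\log|\HZ|/H(S_1|S_2)$.
\end{example}

\section{Proof of Theorem \ref{thm:channel}}\label{sec:channel}
We use four standard facts. In each, $K$ is a quantum system and the other variables are classical.
\begin{enumerate}
\item[(F1)] \emph{Random coding} \cite{winter,wilde}. Let $Q^n$ be IID, and draw at most $2^{nR}$ codewords independently from $p^n_{U|Q}$, where $R<I(U;K|Q)$. From $Q^n$, the codebook and the output $K^n$, any transmitted index can be decoded with vanishing expected error.
\item[(F2)] \emph{Testing} \cite{hp,hn}. Let $\sum_t p(t)|t\rangle\langle t|\otimes\omega_t$ be the state of $n$ IID copies of $TK$, let $\omega=\sum_tp(t)\omega_t$, and let $\delta>0$. For large $n$ there are operators $0\le\Pi_t\le I$ with
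\[
\sum_tp(t)\Tr(\Pi_t\omega_t)\to1,\qquad\sum_t\Tr(\Pi_t\omega)\le2^{n(H(T|K)+\delta)}.
\]
This is the quantum Stein lemma, with the alternative that $T$ is uniform and independent of $K$. The square root measurement $(\Lambda_t)$ of a subfamily $(\Pi_t)_{t\in\mathcal T}$ satisfies $I-\Lambda_t\le2(I-\Pi_t)+4\sum_{t'\in\mathcal T\setminus\{t\}}\Pi_{t'}$.
\item[(F3)] \emph{Leftover hashing} \cite{hill}. Let $(V^n,E^n)$ be IID with $V\in\FF_q$. Let $G\in\FF_q^{l\times n}$ be uniform and independent, with $l\log q\le n(H(V|E)-\delta)$. The expected total variation distance between the law of $GV^n$ given $(G,E^n)$ and the uniform law tends to zero.
\item[(F4)] \emph{Union bound} \cite{gao}. If projective tests fail on a state with probabilities $\epsilon_1,\dots,\epsilon_u$, then all of them succeed in sequence with probability at least $1-4\sum_i\epsilon_i$. This applies to POVMs after each is dilated with its own ancilla.
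\end{enumerate}

\noindent\textbf{Reductions:} After increasing $\theta$ and decreasing $R$ slightly, we may assume that $R\in\mathscr{R}(p)$ for some $p$. We may also assume that $R_0>0$. To see this, suppose $R_0=0$, and note that
\[
\phi(\CalI\cup\{0\})-\phi(\{0\})=I(U_\CalI;Z|U_{[2]\setminus\CalI}Q)\ge0\qquad\text{for }\CalI\subseteq[2].
\]
If $\phi(\{0\})>0$, then $(\phi(\{0\}),0,0)\in\mathscr{R}(p)$. We move $R$ slightly towards this point and increase $\theta$ again. If $\phi(\{0\})=0$, then $(R_1,R_2)$ lies in Winter's region \cite{winter}. His code, with independent random shifts of the messages, delivers $(M_1,M_2)$. Since \eqref{eq:spread} then forces $\CalL\subseteq\{y\}$, nothing more is needed.

By strong subadditivity, $\phi$ is submodular. For an ordering $\pi$ of $\{0,1,2\}$, let $U_{\pi<i}$ denote the variables that precede $U_i$, and put
\[
R_i^\pi=\beta_i-H(U_i|U_{\pi<i}ZQ).
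\]
These are the greedy vectors of $\phi$. By Edmonds' theorem \cite{edmonds}, every vector that satisfies \eqref{eq:region} is dominated by a convex combination of them. Thus $R\le\sum_\pi\lambda_\pi R^\pi$ for some PMF $\lambda$.

For $j\in[2]$ we have $R_j^\pi=I(U_j;ZU_{\pi<j}|Q)\ge0$. The number $R_0^\pi$ can be negative, so ordinary time sharing is not available. We instead decode $T^n$ once, over the whole block.

Split $[n]$ into segments of lengths $\lambda_\pi n+O(1)$, one for each $\pi$ with $\lambda_\pi>0$. Since $\theta<1$, we can split $M_j$ into submessages $M_j^\pi$, each of which is constant or has rate strictly below $R_j^\pi$ on its segment. Put
\[
h=\sum_\pi\lambda_\pi H(T|U_{\pi<0}ZQ),\qquad\delta=\frac{(1-\theta)R_0}{3},\qquad l=\Big\lfloor\frac{n(\beta_0-\delta)}{\log q}\Big\rfloor .
\]
Then $l\le n$. Since $R_0\le\beta_0-h$,
\begin{equation}\label{eq:budget}
2^{n\theta R_0}\,q^{-l}\,2^{n(h+\delta)}\le q\,2^{-n\delta}.
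\end{equation}

\noindent\textbf{Distribution of the Random Code:} Draw $Q^n$ IID. On each segment, draw a codeword for every value of $M_j^\pi$ from the product of $p_{U_j|Q}$, independently given $Q^n$. Draw $G\in\FF_q^{l\times n}$, $B_1,B_2\in\FF_q^l$ and $D_1,D_2\in(\FF_q^d)^n$ uniformly and independently. All parties know these objects.

\noindent\textbf{Encoding:} Sender $j$ concatenates the codewords of its submessages into $U_j^n$, and sets $A_j^n=a_j+D_j$. Then
\[
\ip{A_1^n}{A_2^n}=\ip{a_1}{a_2}+c_1+c_2,\qquad c_1=\ip{a_1}{D_2},\quad c_2=\ip{D_1}{A_2^n},
\]
and sender $j$ knows $c_j$. It draws $V_j^n$ from $p^n_{V_j|U_jA_jQ}$ conditioned on
\begin{equation}\label{eq:coset}
G(V_j^n+c_j-y_j)=B_j ,
\end{equation}
and then draws its input from $p^n_{X_j|V_jU_jA_jQ}$. If \eqref{eq:coset} has probability zero, it sends an arbitrary input. Adding the two equations \eqref{eq:coset} gives
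\begin{equation}\label{eq:sum}
GT^n-B_1-B_2=Gy .
\end{equation}

\noindent\textbf{Decoding:} The receiver proceeds in four steps.
\begin{enumerate}
\item On each segment $\pi$, it decodes in order the submessages whose indices precede $0$.
\item It decodes $T^n$ within the set $\mathcal T=\{t\in\FF_q^n:Gt-B_1-B_2\in G\CalL\}$.
\item On each segment, it decodes the remaining submessages in order.
\item It computes $Gy$ from \eqref{eq:sum} and outputs the entry of $\CalL$ with this image, if there is exactly one.
\end{enumerate}
The earlier decisions serve as side information. At most thirteen measurements are made.

\noindent\textbf{Error Analysis:} As in \cite{yag}, we compare the code with an ideal experiment. There, $V_j^n$ is drawn without conditioning, and $B_j$ is \emph{defined} by \eqref{eq:coset}. In the ideal experiment, given the instance and $G$, the letters $(Q,U_1,U_2,A_1,A_2,V_1,V_2,X_1,X_2)$ are IID with law $p$.

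Condition on the instance and on all of the code except $(B_1,B_2)$. In the ideal experiment $B_1$ and $B_2$ are then independent, and $B_j$ is a translate of $GV_j^n$. By (F3), their joint law is within $o(1)$ of uniform in expectation, uniformly in the instance. Once $(B_1,B_2)$ is also given, the two experiments generate the inputs in the same way. Their error probabilities thus differ by $o(1)$, and we analyze the ideal one.

By (F4), it suffices to bound the error of each measurement on the undisturbed output, with correct side information, on the event $y\in\CalL$. For Steps 1 and 3 the error vanishes by (F1), with $K=ZU_{\pi<j}$.

In Step 2 the receiver holds $Z^n$, $Q^n$ and the codewords of Step 1. Apply (F2) on each segment with $K=ZQU_{\pi<0}$, and take tensor products. This gives operators $\Pi_t$, $t\in\FF_q^n$, with success probability tending to one and $\sum_t\Tr(\Pi_t\omega)\le2^{n(h+\delta)}$. The receiver uses their square root measurement over $\mathcal T$.

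By \eqref{eq:sum}, $T^n+z\in\mathcal T$ if and only if $G(y+z)\in G\CalL$. In particular, $T^n\in\mathcal T$ when $y\in\CalL$. The event $G(y+z)\in G\CalL$ depends only on the instance and $G$, so it is independent of the IID letters. Summing \eqref{eq:spread} over $z$ gives $\EE|\CalL|\le2^{n\theta R_0}$. Hence, for $z\ne0$,
\[
\PP\big(G(y+z)\in G\CalL\big)\le\PP(y+z\in\CalL)+q^{-l}\,\EE|\CalL|\le2\cdot2^{n\theta R_0}q^{-l}.
\]
By (F2) and \eqref{eq:budget}, the error in Step 2 is at most
\[
o(1)+8\cdot2^{n\theta R_0}q^{-l}\sum_tp(t)\sum_{z\ne0}\Tr(\Pi_{t+z}\,\omega_t)\le o(1)+8q\,2^{-n\delta}.
\]
Step 4 fails only if an entry of $\CalL\setminus\{y\}$ has the same image as $y$. This has probability at most $q^{-l}\EE|\CalL|$, which vanishes by \eqref{eq:budget} because $h\ge0$. All bounds are uniform in the instance, and the theorem follows.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
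The following proposition turns products of source letters into products of channel letters. Up to the loss $\Delta$, the two are related as they would be by a random linear code.

\begin{prop}\label{prop:code}
Let $q,r,d$ be as in Theorem~\ref{thm:main}, and let $\kappa>0$. There is an increasing sequence of lengths $n$, with bounded consecutive ratios, for which the following holds with $k=\lfloor\kappa n\rfloor$. There are a random linear code $\CalC\subseteq\FF_q^k\times\FF_q^n$ and, jointly distributed with it, two maps
\[
\FF_q^k\times(\FF_q^r)^k\ni(h_j,\alpha_j)\longmapsto(y_j,a_j)\in\FF_q^n\times(\FF_q^d)^n,\qquad j\in[2],
\]
such that
\begin{enumerate}
\item[(i)] $\big(h_1+h_2+\ip{\alpha_1}{\alpha_2},\ y_1+y_2+\ip{a_1}{a_2}\big)\in\CalC$ for all arguments;
\item[(ii)] $\PP(w\in\CalC)\le2^{n\Delta(\kappa)+O(1)}q^{-n}$, uniformly over nonzero $w\in\FF_q^k\times\FF_q^n$.
\end{enumerate}
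\end{prop}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

Put $\bar R_0=\kappa R_0+\Delta(\kappa)$, and fix $0<\kappa'<\kappa$. Choose $\theta\in(\kappa'/\kappa,1)$. If $\bar R_0>0$, take $\theta$ so close to one that, for all small $\delta>0$,
\begin{equation}\label{eq:slack}
\kappa'(R_0+\delta)+\Delta(\kappa')<\theta\bar R_0 .
\end{equation}
We apply Proposition~\ref{prop:code} with $\kappa'$, so that $k=\lfloor\kappa'n\rfloor$.

\noindent\textbf{Source Code:} Choose an embedding for which the inequalities of Definition~\ref{def:embed} hold with each $R_i$ increased by $\delta/2$. We use the Berger--Tung code \cite[Theorem~12.1 and its proof]{ek}. Sender $j$ selects a sequence $W_j^k$ and an index of at most $k(R_j+\delta)$ bits. With probability tending to one, a decoder recovers $(W_1^k,W_2^k)$ from the two indices and the shared $Q^k$, and $(Q^k,S_1^k,S_2^k,W_1^k,W_2^k)$ is jointly typical.

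Sender $j$ computes $h_j^k$ and $\alpha_j^k$ letter by letter, and this defines $S^k$. Let $\CalS$ be the set of sequences that are conditionally typical for $S$, given $Q^k$ and the decoded $(W_1^k,W_2^k)$. For a small typicality parameter, $|\CalS|\le2^{k(R_0+\delta)}$. A typical sequence contains no letter of probability zero. Hence, with probability tending to one, $S^k\in\CalS$ and $g$ returns $F_t$ for every $t$.

\noindent\textbf{The Instance:} Suppose first that $\bar R_0>0$. Sender $j$ maps $(h_j^k,\alpha_j^k)$ to $(y_j,a_j)$ by Proposition~\ref{prop:code}, with randomness independent of the sources and the source code. Define
\[
\CalL=\{y':(s,y')\in\CalC\text{ for some }s\in\CalS\}.
\]
By (i), $(S^k,y)\in\CalC$, so $y\in\CalL$ whenever $S^k\in\CalS$. If $z\ne0$ and $y+z\in\CalL$, then $\CalC$ contains the nonzero word $(s-S^k,z)$ for some $s\in\CalS$. By (ii) and \eqref{eq:slack}, for large $n$,
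\begin{equation}\label{eq:list}
\PP(y+z\in\CalL)\le2^{k(R_0+\delta)+n\Delta(\kappa')+O(1)}q^{-n}\le(2^{n\theta\bar R_0}-1)\,q^{-n}.
\end{equation}
This is condition \eqref{eq:spread}. After decoding $y$, the receiver looks for $s\in\CalS$ with $(s,y)\in\CalC$. A wrong solution gives a nonzero word $(s-S^k,0)\in\CalC$. The probability of this also obeys the bound \eqref{eq:list}, which vanishes because $\bar R_0\le\log q$.

If $\bar R_0=0$, then $r=0$ and $|\CalS|\le2^{k\delta}$. We use the trivial choice $y_j=0$, $a_j=0$, $\CalL=\{0\}$. Sender $j$ appends $G'h_j^k$ to its index, where $G'$ is a uniform matrix with $\lceil2k\delta/\log q\rceil$ rows. The sum $G'S^k$ identifies $S^k$ in $\CalS$ with vanishing error.

\noindent\textbf{Transmission:} The list depends on the two indices, so we send them one block early. Channel block $i\ge1$ carries $(y_j,a_j)$ for source block $i$, together with the indices for source block $i+1$, if there is one. An initial block carries only the first indices, with the trivial choice above.

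The message $M_j$ consists of at most $\lfloor n\theta\kappa R_j\rfloor$ bits of the index of sender $j$. Since $\theta\kappa>\kappa'$, at most $3k\delta+O(1)$ bits are left over. The channel is nondegenerate, so these can be sent reliably in $O(\delta n)$ additional uses, one sender at a time.

With the correct list, each block is an instance with rates $\theta(\bar R_0,\kappa R_1,\kappa R_2)$, and Theorem~\ref{thm:channel} applies. The list is correct unless an earlier block was in error. By the union bound, any bounded number of blocks is decoded with vanishing error.

Given a large total number $n_0$ of channel uses, take the largest admissible $n\le\delta n_0$ and send as many blocks as fit. Their number is bounded, because the admissible lengths have bounded ratios. The initial block, the additional uses and the unused remainder cost a fraction $O(\delta)$ of $n_0$. Fixing all random choices, including those of the encoders, gives deterministic codes of rate $\kappa'(1-O(\delta))$. Let $\delta\to0$ and then $\kappa'\to\kappa$.\hfill$\square$

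\section{Proof of Theorem \ref{thm:limit}}\label{sec:limit}
Write $J(q)=\inf_d\liminf_iJ_{q,d}(\CalN_i)$, where $q$ ranges over the powers of four.

\noindent\textbf{Achievability:} Fix $f$ and $\WW$ with $H(F)>0$. By Remark~\ref{rem:rank}, inequality \eqref{eq:cor} holds with a fixed $r$ for all large $q$ and $d$. Letting $i$, then $d$, and then $q$ tend to infinity gives
\begin{equation}\label{eq:lower}
\liminf_i\kappa^*(f,\WW,\CalN_i)\,H(F)\ge\limsup_qJ(q).
\end{equation}

\noindent\textbf{Converse:} We show that, for any code, each channel use splits into boundedly many pieces, most of which contain the pattern of a bilinear form. The tool is a form of the regularity lemma of Duke, Lefmann and R\"odl \cite{dlr}. A \emph{rectangle} is a product subset of $\Omega_1\times\Omega_2$.

\begin{prop}\label{prop:regular}
For all positive integers $L,q$ and every $\gamma>0$, there is an integer $K_1$ with the following property. Let a finite set $\Omega_1\times\Omega_2$ carry a product PMF and a colouring $c$. It can be partitioned into at most $K_1$ rectangles such that, apart from rectangles of total mass at most $\gamma$, each rectangle $B$ is \emph{good} in this sense: for every $L\times L$ array of colours $(c_{uv})$ with $\PP(c=c_{uv}|B)\ge1/q$, there are $x_1,\dots,x_L\in\Omega_1$ and $x_1',\dots,x_L'\in\Omega_2$ with $c(x_u,x_v')=c_{uv}$ for all $u,v$.
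\end{prop}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

Fix $\epsilon>0$. Choose $\gamma\in(0,1)$ so that $\gamma\log|\HZ|\le\epsilon$, and so that states within $2\gamma$ in trace norm have entropies within $\epsilon$. Partition the states on $\HZ$ into $K_0$ cells of diameter at most $\gamma$, and pick a state $\tau_c$ in each cell $c$. For a PMF $\pi$ on the cells, let $\chi(\pi)$ be the Holevo information of the ensemble $(\pi(c),\tau_c)$. We use the following estimate.
\begin{quote}
$(*)$ Suppose each state of an ensemble has a label $c$ and lies within $\gamma$ of $\tau_c$. If the PMF of the labels is within $\gamma$ of $\pi$ in $\ell_1$ norm, then the Holevo information of the ensemble is within $3\epsilon$ of $\chi(\pi)$.
\end{quote}
Indeed, the average states differ by at most $2\gamma$, and the average entropies differ by at most $\epsilon+\gamma\log|\HZ|$.

Fix any $q\ge2K_0/\gamma$ and any $d$. Put $L=q^{d+1}$, take $K_1$ from Proposition~\ref{prop:regular}, and choose an integer $N\ge K_1/\epsilon$. Let $P$ be the prescribed PMF of $F$. Let $S_1=(S_1[u])_{u\in\mathbb Z_N}$ have IID entries of law $P$. Let $S_2$ be uniform on $\mathbb Z_N$ and independent of $S_1$, and let $f(S_1,S_2)=S_1[S_2]$. We claim that, for \emph{every} CQ-MAC $\CalN$ with output space $\HZ$,
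\begin{equation}\label{eq:upper}
\kappa^*(f,\WW,\CalN)\,H(F)\le J_{q,d}(\CalN)+8\epsilon .
\end{equation}

Consider any $(k,n)$ code. For $t\in[n]$, colour each pair $(s_1^k,s_2^k)$ by the cell of the state that it produces at time $t$, and apply Proposition~\ref{prop:regular}. Let $B_t$ be the rectangle that contains $(S_1^k,S_2^k)$. The outputs are in a product state given the sources, and $B^n$ is a function of the sources. The chain rule and subadditivity therefore give
\begin{equation}\label{eq:chain}
I(F^k;Z^n)\le I(F^k;B^n)+\sum_{t=1}^nI(S_1^kS_2^k;Z_t|B_t).
\end{equation}

\emph{The first term.} Let $E$ record, for each time and each rectangle, whether $S_1^k$ lies in its first side. Then $H(E)\le nK_1$, and $B^n$ is a function of $(E,S_2^k)$. Since $F^k$ is independent of $S_2^k$, we get $I(F^k;B^n)\le I(F^k;E|S_2^k)$. For $u\in\mathbb Z_N$, put $F^{(u)}=(S_{1t}[S_{2t}+u])_{t\in[k]}$. These $N$ sequences are independent given $S_2^k$, so
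\[
\sum_{u\in\mathbb Z_N}I(F^{(u)};E|S_2^k)\le H(E).
\]
The summands are equal, because $S_2^k$ is uniform and independent of $(S_1^k,E)$. Hence $I(F^k;B^n)\le nK_1/N\le n\epsilon$.

\emph{The remaining terms.} Let $B$ be a good rectangle at time $t$, with conditional colour PMF $\pi$. Assign $\lfloor q\pi(c)\rfloor$ elements of $\FF_q$ to each colour $c$. Assign the remaining elements, of which there are at most $K_0$, to the most likely colour. The resulting map $\psi$ uses only colours of probability at least $1/q$. It sends the uniform PMF to one within $2K_0/q\le\gamma$ of $\pi$.

Apply goodness to the array $\psi(v_1+v_2+\ip{a_1}{a_2})$, whose rows and columns are indexed by $\FF_q\times\FF_q^d$. Pass the resulting source sequences through the $t$th coordinates of the encoders. This defines $X_j$ as a function of $(V_j,A_j)$, in such a way that the output always lies in the cell $\psi(T)$. The conditional state given $T$ is a mixture of states of that cell, so it is within $\gamma$ of $\tau_{\psi(T)}$. Two applications of $(*)$ yield
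\[
I(S_1^kS_2^k;Z_t|B_t=B)\le\chi(\pi)+3\epsilon\le J_{q,d}(\CalN)+6\epsilon .
\]
The rectangles that are not good contribute at most $\gamma\log|\HZ|\le\epsilon$ to each term of the sum in \eqref{eq:chain}.

Thus $I(F^k;Z^n)\le n(J_{q,d}(\CalN)+8\epsilon)$, and Fano's inequality gives \eqref{eq:upper}. The pair $(f,\WW)$ does not depend on $\CalN$, and $d$ was arbitrary. The left side of \eqref{eq:limit}, even with the stated restrictions, is therefore at most $J(q)+8\epsilon$ for all large $q$. As $\epsilon$ was arbitrary, it is at most $\liminf_qJ(q)$. Together with \eqref{eq:lower}, this proves both the existence of the limit and the identity.\hfill$\square$

\appendices
\section{Proof of Propositions}
\subsection{Proof of Proposition \ref{prop:group}}\label{app:group}
We use a substitution argument in the style of \cite{hk,or}. Suppose that $E$ is a function of $S_1^k$, and that $F_t$ can be estimated from $(E,S_2^k)$ with error probability $\epsilon_t$, where $k^{-1}\sum_t\epsilon_t\to0$. We claim that
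\begin{equation}\label{eq:sub}
H(E|S_2^k)\ge kH(S_1|S_2)-o(k).
\end{equation}
Let $w>0$ be the smallest value of $\WW$. Replacing $S_{2t}$ by a fixed letter $s$ multiplies the probability of any realization of $(S_1^k,S_2^k)$ by at most $1/w$. After this replacement, the estimator thus returns $f(S_{1t},s)$ with error probability at most $\epsilon_t/w$. The rows of $f$ are distinct, so doing this for every $s$ identifies $S_{1t}$ with error probability at most $|\CalS_2|\epsilon_t/w$. Fano's inequality and concavity give $H(S_1^k|E,S_2^k)=o(k)$, which implies \eqref{eq:sub}.

For (b), take $E=e_1(S_1^k)$. The channel and the decoder can be simulated from $(E,S_2^k)$, and $H(E)\le n\log|\CalX_1|$.

For (a), we first check that $F_t$ can be estimated from $\Psi$ alone. This is clear if $b=0$. Otherwise let $\lambda>0$ be the smallest eigenvalue of the states $\rho_{x_1x_2}$. Given the sources, the state of any $b$ or fewer outputs dominates $\lambda^b$ times the maximally mixed state. Applying the measurement of Definition~\ref{def:group}(ii) to the maximally mixed state instead therefore multiplies its error probability by at most $\lambda^{-b}$.

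Now \eqref{eq:sub} applies to $E=\psi_1(S_1^k)$. Given $S_2^k$, the variables $E$ and $\Psi$ determine each other. Also, $\Psi$ takes at most $(|\CalS_1||\CalS_2|)^k$ values. Property (i) and Fano's inequality give
\[
kH(S_1|S_2)-o(k)\le H(\Psi|S_2^k)\le H(\Psi)\le I(\Psi;Z^n)+o(k)\le nC(\CalN)+o(k).
\]
This proves (a).\hfill$\square$

\subsection{Proof of Proposition \ref{prop:code}}\label{app:code}
If $r=0$, take a uniform matrix $G\in\FF_q^{n\times k}$, and put $y_j=Gh_j$, $a_j=0$ and $\CalC=\{(s,Gs):s\in\FF_q^k\}$. Both properties hold for every $n$. From now on let $r\ge1$, $q=\ell^2$ and $m=\lfloor d/r\rfloor$.

\emph{The curve.} Garcia and Stichtenoth \cite{gs} construct, for every $i\ge1$, a function field over $\FF_q$ with genus $\mathfrak g\le\ell^i$ and at least $(\ell-1)\ell^i$ rational places. For large $i$, take
\[
n=\Big\lfloor\frac{(\ell-1)\ell^i-1}{1+\kappa}\Big\rfloor .
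\]
These lengths have bounded ratios, and
\begin{equation}\label{eq:genus}
\mathfrak g\le\frac{(1+\kappa)n}{\sqrt q-1}+O(1).
\end{equation}
Choose distinct rational places $P_\infty,P_1,\dots,P_k,O_1,\dots,O_n$. Let $L(u)$ be the space of functions that have a pole of order at most $u$ at $P_\infty$ and no other pole. We need three standard facts \cite[Chapter~1]{st}.
\begin{enumerate}
\item[(A)] The product of an element of $L(u)$ and an element of $L(u')$ lies in $L(u+u')$.
\item[(B)] Arbitrary values at $u$ rational places other than $P_\infty$ are attained by an element of $L(u+2\mathfrak g-1)$. Indeed, by Riemann--Roch this space has dimension $u+\mathfrak g$, and the kernel of evaluation has dimension $\mathfrak g$.
\item[(C)] At most $q^{u+1-v}$ nonzero elements of $L(u)$ vanish at $v$ given rational places other than $P_\infty$. Indeed, there are none if $v>u$, and otherwise they span a space of dimension at most $u-v+1$.
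\end{enumerate}

\emph{The code.} Put $D=k+\lceil k/m\rceil+4\mathfrak g-2$. Draw $\mu_1,\dots,\mu_k,\nu_1,\dots,\nu_n$ independently and uniformly from $\FF_q\setminus\{0\}$, and define
\[
\CalC=\Big\{\big((\mu_t^{-1}\Phi(P_t))_{t\in[k]},\ (\nu_t\Phi(O_t))_{t\in[n]}\big):\Phi\in L(D)\Big\}.
\]

\emph{The maps.} Partition $[k]$ into sets $I_1,\dots,I_m$ of size at most $\lceil k/m\rceil$. Write $\alpha_{j,t,u}$ for entry $u$ of the $t$th vector of $\alpha_j$. By (B), for $b\in[m]$ and $u\in[r]$ there are functions
\begin{align*}
\eta_j&\in L(k+2\mathfrak g-1), & \eta_j(P_t)&=\mu_th_{j,t} && (t\in[k]),\\
\xi_{bu}&\in L(k+2\mathfrak g-1), & \xi_{bu}(P_t)&=\mu_t\,\alpha_{1,t,u}\,\mathbf 1\{t\in I_b\} && (t\in[k]),\\
\zeta_{bu}&\in L(\lceil k/m\rceil+2\mathfrak g-1), & \zeta_{bu}(P_t)&=\alpha_{2,t,u} && (t\in I_b).
\end{align*}
Sender 1 chooses $\eta_1$ and the $\xi_{bu}$, and sender 2 chooses $\eta_2$ and the $\zeta_{bu}$. For $t\in[n]$, they set
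\[
y_{j,t}=\nu_t\eta_j(O_t),\qquad a_{1,t}=\big(\nu_t\xi_{bu}(O_t)\big)_{b,u},\qquad a_{2,t}=\big(\zeta_{bu}(O_t)\big)_{b,u}.
\]
These vectors have $mr\le d$ entries and are padded with zeros.

\emph{Property (i).} By (A), the function $\Phi=\eta_1+\eta_2+\sum_{b,u}\xi_{bu}\zeta_{bu}$ lies in $L(D)$. At $P_t$, only the index $b$ with $t\in I_b$ contributes to the sum. Hence
\[
\mu_t^{-1}\Phi(P_t)=h_{1,t}+h_{2,t}+\ip{\alpha_{1,t}}{\alpha_{2,t}},\qquad
\nu_t\Phi(O_t)=y_{1,t}+y_{2,t}+\ip{a_{1,t}}{a_{2,t}} .
\]

\emph{Property (ii).} Let $w\ne0$ have exactly $v$ zero coordinates. Undoing the multipliers turns $w$ into a vector that is uniform among the $(q-1)^{k+n-v}$ vectors with the same zero set. By (C), at most $q^{D+1-v}$ of these are evaluations of elements of $L(D)$. Therefore
\[
\PP(w\in\CalC)\le\frac{q^{D+1-v}}{(q-1)^{k+n-v}}\le\frac{q^{D+1}}{(q-1)^{k+n}}
\le q^{-n}\,q^{k/m+4\mathfrak g}\Big(\frac{q}{q-1}\Big)^{k+n}.
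\]
For $q\ge4$ we have $\log\frac q{q-1}\le\frac{2}{q-1}\le\frac{\log q}{\sqrt q-1}$. By \eqref{eq:genus}, the logarithm of the product of the last two factors is at most
\[
n\Big(\frac{\kappa\log q}{m}+\frac{5(1+\kappa)\log q}{\sqrt q-1}\Big)+O(1)=n\Delta(\kappa)+O(1).
\]
This proves (ii).\hfill$\square$

\subsection{Proof of Proposition \ref{prop:regular}}\label{app:regular}
Choose $0<\eta<\min\{\gamma,\,q^{-L^2}/L^2\}$. Rectangles of mass zero may be ignored. Call a rectangle $B$ \emph{regular} if, for every colour $c_0$ and every rectangle $B'\subseteq B$,
\[
\big|\PP(c=c_0,\,B'\,|B)-\PP(c=c_0|B)\,\PP(B'|B)\big|\le\eta .
\]
The energy of a partition is $\sum_B\PP(B)\sum_{c_0}\PP(c=c_0|B)^2$, and it lies in $[0,1]$. If $B$ is not regular, split it into at most four rectangles along the sides of a witness $B'$. By the variance decomposition, the energy rises by at least
\[
\PP(B)\,\PP(B'|B)\,\big(\PP(c=c_0|B')-\PP(c=c_0|B)\big)^2>\PP(B)\,\eta^2 .
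\]
Start from the trivial partition. While the irregular rectangles have total mass above $\eta$, split all of them. Each round raises the energy by more than $\eta^3$, so the process stops with at most $K_1=4^{\lceil\eta^{-3}\rceil}$ rectangles.

It remains to show that a regular rectangle $B$ is good. The conditional PMF on $B$ is a product. Draw $x_1,\dots,x_L$ and $x_1',\dots,x_L'$ independently from its two marginals, and consider
\[
\EE\prod_{u,v}\mathbf 1\{c(x_u,x_v')=c_{uv}\}.
\]
Replace the indicators one at a time by the constants $\PP(c=c_{uv}|B)$. When the factor $(u,v)$ is replaced, condition on all samples except $x_u$ and $x_v'$. The other factors then form the indicator of a rectangle, multiplied by a constant in $[0,1]$. By regularity, each replacement changes the expectation by at most $\eta$. The expectation is therefore at least $q^{-L^2}-L^2\eta>0$, and the required points exist.\hfill$\square$

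\end{document}
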